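\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\mainmatter
\title{Almost-Linear-Time Search for Logit Equilibrium in Acyclic Star-Shaped Hierarchical Congestion Games with Power Costs and Comparable Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Logit Equilibrium in Star-Shaped Hierarchical Games}
\institute{}
\maketitle

\begin{abstract}
We study logit equilibria of hierarchical congestion population games with BPR costs of bounded degree. We assume that every subnetwork is acyclic and serves one origin or one destination. For quasi-polynomially bounded data, a randomized method finds the equilibrium to high accuracy in $\varrho N^{1+o(1)}$ operations, where $N$ is the number of edges and $\varrho$ is the ratio of the largest noise level to the smallest one. In particular, logit stochastic user equilibrium with such costs on an acyclic network with one destination is computable in almost-linear time, however long the paths are. The same bound without the factor $\varrho$, or without the condition on origins and destinations, would solve general sparse box-constrained least squares problems with $\{0,\pm1\}$ matrices in almost-linear time.
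\end{abstract}

\section{Problem Statement}

In this section, we recall the model of \cite{source} and state the main result.

The game has $m$ levels. The network $\Gamma^k$ of level $k$ is a disjoint union of directed graphs, called subnetworks. Its edges are ordinary or composite, and level $m$ has no composite edges. A correspondence is an origin--destination pair in one subnetwork. The correspondences $w\in OD^1$ of the first level have given demands $d_w$. A composite edge $(u,v)$ of level $k$ is a correspondence $w\in OD^{k+1}$ between copies of $u$ and $v$ in a subnetwork of the next level. Its demand $d_w$ is the flow on this edge.

The demand $d_w$ is split into flows $x_p$ on the paths $p\in P_w$, which produce edge flows $f_e$. We assume that every edge lies on one of these paths. An ordinary edge has the BPR cost
\[
\tau_e(f_e)=c_e+\kappa_e f_e^{r_e},\qquad c_e,\kappa_e\ge0,\quad 1\le r_e\le r .
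\]
Edges in series give all polynomials of degree at most $r$ with non-negative coefficients. Put $\sigma_e(f)=\kappa_ef^{r_e+1}/(r_e+1)$ for $f\ge 0$. The users of level $k$ have noise level $\gamma_k>0$, and the equilibrium minimizes
\begin{equation}\label{primal}
\Psi(x)=\sum_e\bigl(c_ef_e+\sigma_e(f_e)\bigr)+\sum_{k=1}^m\gamma_k\sum_{w\in OD^k}\sum_{p\in P_w}x_p\ln\frac{x_p}{d_w}.
\end{equation}
For a vector of delays $t$, let $-\psi(t)$ be the minimum of \eqref{primal} with $t_ef_e$ in place of $\sigma_e(f_e)$. It is attained at the nested logit distribution $x(t)$, whose edge flows $f(t)=-\nabla\psi(t)$ are called the loading. By the variational principle \cite[Theorem~1]{source},
\[
\min_x\Psi(x)=-\min_{t\ge0}\Phi(t),\qquad \Phi(t)=\psi(t)+\sum_e\sigma_e^*(t_e),
\]
and the equilibrium delays satisfy $t_e=\kappa_ef_e(t)^{r_e}$.

The accelerated method of \cite{source} needs $O(\sqrt{LR^2/\varepsilon})$ loadings to reach duality gap $\varepsilon$. Here $R$ measures distances to the dual solution, $L\le l^2\sum_{w\in OD^1}d_w/\min_k\gamma_k$, and $l$ is the largest number of edges in a path. Recent work gives fast local convergence \cite{BB} and fast solvers in experiments \cite{LCJ,Livne}. However, the worst-case bounds known to us either grow polynomially with one of $l$, $1/\gamma_k$, $1/\varepsilon$, or come from general convex programming \cite{LSZ} and are at least quadratic in the size of the network.

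Without noise, single-commodity equilibrium is an edge-separable convex flow problem, which Chen et al.\ \cite{CKLPPS} solve in almost-linear time. Their theorem does not cover \eqref{primal}, since the entropy of paths is not separable over edges. We show that the noise nevertheless does not increase the exponent of the running time.

We call a game \emph{acyclic} if all subnetworks are acyclic. We call it \emph{star-shaped} if, in each subnetwork, the correspondences have a common origin or a common destination. Let $N$ be the total number of edges and $\varrho=\max_k\gamma_k/\min_k\gamma_k$. We count operations on real numbers, including $\exp$, $\ln$ and rounding.

\begin{theorem}\label{th:main}
Fix $r\ge1$ and $C_0\ge1$. Consider an acyclic star-shaped game in which the given demands, the noise levels, the non-zero $c_e,\kappa_e$ and the accuracy $\varepsilon$ lie in $[1/U,U]$, where $U=\exp(\ln^{C_0}N)$. A randomized method uses $\varrho N^{1+o(1)}$ operations and, with probability at least $1-1/N$, finds $t\ge0$ and $f(t)$ such that
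\[
0\le\Psi(x(t))+\Phi(t)\le\varepsilon,\qquad \max_e|t_e-\kappa_ef_e(t)^{r_e}|\le\varepsilon .
\]
The term $o(1)$ depends only on $N$, $r$ and $C_0$.
\end{theorem}

The number of levels is arbitrary. For $m=1$ we have $\varrho=1$, and the theorem covers Fisk's stochastic user equilibrium \cite{Fisk} on an acyclic network with one destination. The factor $N^{o(1)}$ is large, and we do not propose the method for practical use. Theorem~\ref{th:hard} below explains the factor $\varrho$ and the star condition.

We use the following conventions. The number $N$ is sufficiently large, and $\tO$ hides factors $\ln^{O(1)}N$. A number is \emph{moderate} if its absolute value is at most $\exp(\ln^{O(1)}N)$. An error is \emph{negligible} if it can be made smaller than the reciprocal of any prescribed moderate number at the price of a factor $\tO(1)$ in time. The letter $\eta$ stands for such errors. We put
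\[
\Lambda=\exp(\ln^{2/3}N),\qquad\theta=\Lambda^{-2},\qquad \zeta=2^{-\lceil\sqrt{\ln N}\rceil},\qquad J=\ln^3N .
\]
A moderate multiple of $e^{-\Lambda}$ is negligible.

\section{General Numerical Method}

In this section, we solve an auxiliary problem with potentials on vertices and prices on edges. The method is allowed to exceed the budget for the prices by a factor $N^{o(1)}$. In Section~3 this loss is absorbed by the superlinear growth of $\sigma_e^*$.

Consider an acyclic network with $O(N)$ edges. Its sources and sinks, called terminals, are the vertices without incoming and without outgoing edges. A \emph{product measure} gives each source--sink path the product of positive weights of its edges. Such a measure is Markov. For a measure $y$ on paths, $|y|$ is its mass, and the load $y(e)$ is the mass of the paths through $e$. For a product measure, all loads are found in $O(N)$ operations by a forward and a backward pass \cite{Dial}.

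For a path $p$ from $u$ to $v$, write $\partial z(p)=z_u-z_v$ and $\lambda(p)=\sum_{e\in p}\lambda_e$. Given a product measure $x^0$, potentials $z$ on the terminals and prices $\lambda\ge0$, define
\[
x_p(z,\lambda)=x^0_p\,e^{\partial z(p)-\lambda(p)},\qquad \D(z,\lambda)=|x(z,\lambda)|+G(z).
\]
Here $G$ is the sum of an affine function and $O(N)$ terms $\exp(a+b(z_u-z_v))$, all with moderate coefficients. The function $\D$ is convex and non-increasing in $\lambda$. The cost of the prices is the convex function
\[
C(\lambda)=\sum_e\lambda_e\phi_e(\lambda_e),\qquad\phi_e(s)=A_e+A_e's^{1/r_e},
\]
where $r_e\ge1$, and $A_e,1/A_e,A_e'$ are positive and moderate.

Let $\phi_e^{-1}(f)$ be the least $s\ge0$ with $\phi_e(s)\ge f$, and put $C^\circ(y)=\sum_ey(e)\phi_e^{-1}(y(e))$. For $f,s,s'\ge0$ and $a\ge1$ we have
\begin{equation}\label{young}
fs\le f\phi_e^{-1}(f)+s\phi_e(s),\qquad s\phi_e(s')\le a^{-1}s'\phi_e(s')+as\phi_e(s).
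\end{equation}
To see this, compare $s$ with $\phi_e^{-1}(f)$ and with $s'/a$, and use $\phi_e(as)\le a\phi_e(s)$. The last inequality and convexity also give
\begin{equation}\label{sum}
C(\lambda^1+\dots+\lambda^j)\le j\bigl(C(\lambda^1)+\dots+C(\lambda^j)\bigr).
\end{equation}

We are given $\omega>0$ and $B$, with $1/\omega$ and $B$ moderate. We assume that, for some unknown $z^*$ and $\lambda^*\ge0$,
\begin{equation}\label{promise}
\D(0,0)=0,\quad\D(z^*,\lambda^*)\le-2\omega,\quad C(\lambda^*)\le1,\quad\|z^*\|_\infty+\|\lambda^*\|_1\le B .
\end{equation}
The goal is to reach $\D\le-\omega$ with $C(\lambda)=N^{o(1)}$.

\subsection{Auxiliary procedures}

The first procedure is a monotone multiplicative update in the spirit of \cite{LN}. Write $y^\lambda_p=y_pe^{-\lambda(p)}$.

\begin{lemma}\label{lem:price}
Let $y$ be a product measure, $\omega'>0$, and let $|y|/\omega'$ be moderate. There is a procedure $\mathrm{Price}(y,\omega')$ which starts from prices with $C(\lambda)\le1$ and increases them in $\tO(1)$ steps of $O(N)$ operations. A step at most doubles $C(\lambda)$, and at all times
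\[
C(\lambda)\le1+12(|y|-|y^\lambda|)/\omega' .
\]
At the end, $y^\lambda(e)\le\omega'\phi_e(\lambda_e)$ for all $e$.
\end{lemma}
\begin{proof}
Start from small positive prices with moderate reciprocals. Choose $3\le R=\tO(1)$ with $|y|e^{-R}\le\omega'\min_eA_e/2$. At each step, add $s_e=\lambda_e/R$ to the price of every edge with $y^\lambda(e)>\omega'\phi_e(\lambda_e)$, and put $s_e=0$ for the other edges. Loads only decrease, so an edge which is skipped once is skipped forever. An edge with $\lambda_e\ge R$ is skipped. Hence there are $\tO(1)$ steps.

If $\lambda(p)\le R$, then $1-e^{-s(p)}\ge s(p)/2$. The other paths have mass at most $|y|e^{-R}$. So a step decreases the mass by at least
\[
\tfrac12\sum_es_e\bigl(y^\lambda(e)-|y|e^{-R}\bigr)\ge\tfrac14\omega'\sum_es_e\phi_e(\lambda_e).
\]
It multiplies each changed term of $C$ by at most $(1+1/R)^2\le\min\{2,1+3/R\}$. Thus it increases $C$ by at most $3\sum_es_e\phi_e(\lambda_e)$.
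\qed
\end{proof}

The second procedure is a piecewise linear reduction of a familiar kind, cf.\ \cite{HS}. We use the following result \cite[Theorem~1.1 and Section~1.1]{CKLPPS}. On a graph with $N^{1+o(1)}$ edges and moderate integer data, an exact minimum-cost flow and single-source shortest paths with lengths of any sign are found in time $N^{1+o(1)}$ with high probability.

\begin{lemma}\label{lem:flow}
Let $R$ be moderate. Let $F$ be a sum of $N^{1+o(1)}$ explicit convex functions, each depending on one variable or on a difference of two variables, with moderate Lipschitz constants on moderate intervals. With high probability, $F$ can be minimized over $\|\pi\|_\infty\le R$ with negligible error in $N^{1+o(1)}$ operations.
\end{lemma}
\begin{proof}
Keep the current point on a grid of negligible mesh $\eta$. Interpolate each term linearly between its current argument and the points at distances $\eta,2\eta,4\eta,\dots$ on both sides. This gives $\hat F\ge F$, with equality at the current point.

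For a convex $h$ with $h(0)=0$, the quotient $h(s)/s$ is monotone. So its interpolant satisfies $\hat h(s/2)\le h(s)/2$ for $|s|\ge2\eta$, and the same holds with negligible error for smaller $s$. Therefore minimizing $\hat F$ over the box halves the optimality gap of $F$, up to a negligible error.

Round the slopes of $\hat F$ to a fine grid. Its minimization is then the linear programming dual of a minimum-cost flow problem with one arc per breakpoint. The positions of the breakpoints are the costs, and the jumps of the slope are the capacities. Shortest paths in the optimal residual graph give optimal potentials on the grid. We repeat this $\tO(1)$ times.
\qed
\end{proof}

The \emph{endpoint matrix} $K$ of a measure has as its entry $K_{uv}$ the mass of the paths from $u$ to $v$. It may be dense. The next lemma is a version of the singular value sparsification of random walks in \cite{APPSV}, and follows the squaring scheme of \cite{PS,CKPPRSV}. We give a proof because we also need the bound on the expectation.

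\begin{lemma}\label{lem:sparse}
Let $K$ be the endpoint matrix of a product measure of moderate mass, and put $Q_K(a)=\sum K_{uv}(a_u-a_v)^2$. In $N^{1+o(1)}$ operations one can construct a random matrix $\tilde K\ge0$ with $N^{1+o(1)}$ non-zero entries such that $\E\tilde K\le K$ entrywise. With high probability, for all functions $a,b$ from the terminals to $[-1,1]$,
\begin{equation}\label{sv}
\Bigl|\sum_{u,v}(K-\tilde K)_{uv}a_ub_v\Bigr|\le\zeta\bigl(Q_K(a)+Q_K(b)\bigr)+\eta .
\end{equation}
\end{lemma}
\begin{proof}
Identify a Markov measure with its edge flow $f$, and fix a topological order. Call a \emph{piece} a weighted bipartite graph of conductance $1/\tO(1)$ whose edges all cross one cut of this order.

\emph{One piece.} For a piece $Y$ we can sample a weighted subforest with the same weighted degrees and with expectation $Y$. Insert the edges one by one. When a cycle appears, shift weight alternately along it until an edge vanishes, choosing the direction at random so that the mean shift is zero \cite{GKPS}. Dynamic trees do this in $O(\ln N)$ operations per edge \cite{KP}.

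Let $\tilde Y$ be the average of $\zeta^{-5}$ independent samples. After normalization by the square roots of the degrees, every sample has norm at most one. By the matrix Hoeffding inequality \cite{Tropp}, the normalized difference $Y-\tilde Y$ has norm $O(\sqrt{\zeta^5\ln N})\le\zeta^2$ with high probability. By Cheeger's inequality, $Y$ and hence $\tilde Y$ have spectral gap $1/\tO(1)$. Since $Y-\tilde Y$ annihilates constants on both sides,
\begin{equation}\label{piece}
|a^\top(Y-\tilde Y)b|\le\tO(\zeta^2)\bigl(Q_{\tilde Y}(a)+Q_Y(b)\bigr).
\end{equation}

\emph{A sum of pieces.} Let $f$ be a sum of pieces and of some edges which we keep. Replace the pieces independently. This gives a flow $f'$ with the same vertex throughputs and with endpoint matrix $K'$. The mass of a path is the product of its edge flows divided by the throughputs of its inner vertices. A path uses at most one edge of each piece, so $\E K'=K$.

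Let $\hat b_v$ be the mean of $b$ at the end of an $f$-path through $v$. Let $\hat a_u$ be the mean of $a$ at the start of an $f'$-path through $u$. Summing over $f$ by tails and over $f'$ by heads, we see that the inner vertices cancel:
\[
\sum_{u,v}(f-f')_{uv}\hat a_u\hat b_v=a^\top(K-K')b .
\]
Martingale increments are orthogonal, so $Q_f(\hat b)\le Q_K(b)$ and $Q_{f'}(\hat a)\le Q_{K'}(a)$. Summing \eqref{piece} over the pieces shows that it also holds for the pair $K,K'$. Taking $a=b$ shows that $Q_{K'}=(1\pm\tO(\zeta^2))Q_K$. We alternate two replacements of this kind.

\emph{Thinning.} Cut each edge of negligible flow: lead it to an extra sink and restart it from an extra source. Merge and keep the resulting parallel edges. This changes $K$ negligibly and can only decrease its original entries.

Group the other edges by the smallest dyadic interval of the order containing both ends, and by their flow up to a factor of two. The algorithm of \cite{SW} splits a graph with $M$ edges into vertex-disjoint parts of conductance $\varphi$, cutting $O(\varphi M\ln^3M)$ edges, in time $O(M\varphi^{-1}\ln^4M)$ with high probability. Apply it with $\varphi=\ln^{-4}N$ to the disjoint union of the groups, and repeat on the cut edges. Every vertex then lies in $\tO(1)$ pieces. After the replacement, $\tO(N\zeta^{-5})$ edges remain.

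\emph{Squaring.} Let $X$ be the diagonal matrix of the throughputs of the inner vertices, and $A$ the matrix of flows between them. Delete the edges between inner vertices, and halve the flows between inner vertices and terminals. For each inner $v$, add the complete bipartite graph with weights $f_{uv}f_{vw}/(2X_v)$, computed from the old flow. The throughputs become $X/2$. The matrix $K$ does not change, because
\[
2(X-A)^{-1}=X^{-1}+(I+X^{-1}A)(X-AX^{-1}A)^{-1}(I+AX^{-1}).
\]
Each added graph has rank one and is a piece. We sample from it without writing it down. Arrange its left degrees as arcs of a circle, and its right degrees as arcs of the same circle after a uniformly random rotation. The lengths of the overlaps form a graph with the required degrees and expectation, and with at most $\deg v$ edges.

Squaring doubles the least distance, in the order, spanned by an edge between inner vertices. After $O(\ln N)$ rounds there are no such edges. Then replace each inner vertex by the piece $f_{uv}f_{vw}/X_v$, sample once more, and drop the extra terminals. The errors of all rounds add up to at most the right-hand side of \eqref{sv}.
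\qed
\end{proof}

\subsection{Algorithm description}

Fix the current point $(z,\lambda)$ and put $x=x(z,\lambda)$. Write $x_p=X_sP_p$, where $X_s$ is the mass leaving the source $s$ and $P_p$ is the product of the transition probabilities $P_e$ along $p$. We describe a step $\Delta$ of the potentials by two sparse functions.

\emph{The model.} Let $\chi(s)=e^s$ for $s\le2$, continued by its tangent for $s>2$. With the endpoint matrix $K$ of $x$, put
\[
M(\Delta)=\sum K_{uv}\bigl(\chi(\Delta_u-\Delta_v)-1\bigr)+G(z+\Delta)-G(z),
\]
and $T(\Delta)=\sum K_{uv}(\Delta_u-\Delta_v-1)_+$. Define $\tilde M$ and $\tilde T$ in the same way from the matrix $\tilde K$ of Lemma~\ref{lem:sparse}.

\emph{The penalty.} The model misses paths of tiny mass which become heavy after the step. The penalty measures the cost of prices that suppress such paths.

Number the $n$ non-sink vertices in topological order. For $0\le i\le\lceil\log_2n\rceil$, divide them into consecutive blocks of size $2^i$. An \emph{$i$-segment} is a path which starts at any non-sink vertex and ends at its first vertex outside the starting block. Thus $0$-segments are edges, and segments of the largest order end at sinks.

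Start one $P$-walk from each non-sink vertex and cut it into $i$-segments. Let $w_p$ be the expected number of occurrences of the segment $p$. Let $W_v'$ be the $w$-mass of the segments ending at $v$, and put $W_v=1+W_v'\le n+1$. Then $w_p=W_uP_p$ if $p$ starts at $u$. For every power of two $\alpha\in[N^{-4},1]$, define
\[
w_p^{i,\alpha}=\alpha w_p\exp\Bigl(-\sum_{e\in p}\phi_e^{-1}(\alpha w(e))\Bigr).
\]
Give each vertex a source copy and a sink copy, and lead every edge that leaves a block to the sink copy of its head. On this network, $w$ and $w^{i,\alpha}$ are product measures. Let $K^{i,\alpha}$ be the endpoint matrix of $w^{i,\alpha}$, and let $\tilde K^{i,\alpha}$ be given by Lemma~\ref{lem:sparse}.

Introduce variables $\pi$ on all vertices, with $\pi=\Delta$ on the sinks. Put $\lambda^\pi_e=(\partial\pi(e)+\ln P_e)_+$ and
\[
\Pi(\Delta,\pi)=C(\lambda^\pi)+\sum_s\Bigl(\Delta_s-\pi_s-\ln\frac{B'}{X_s}\Bigr)_+
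+\sum_{i,\alpha,u,v}\tilde K^{i,\alpha}_{uv}(\pi_u-\pi_v-3\ln N)_+ .
\]
Here $B'\ge1$ is a moderate upper bound for $-G$ on the box $\|z\|_\infty\le e^6B$.

\emph{The prices.} The procedure $\mathrm{Extract}(\pi)$ starts from $\lambda'=\lambda^\pi$. For $i=0,1,\dots,\lceil\log_2n\rceil$ it considers the measure
\begin{equation}\label{tilt}
y_p=P_p\exp\bigl(\partial\pi(p)/\Lambda-\lambda'(p)\bigr)
\end{equation}
on all $i$-segments. While $|y|>N^2$, it adds the output of $\mathrm{Price}(y,|y|)$ to $\lambda'$. Only edges of the original network are priced. If a call does not halve $|y|$, the procedure fails.

\begin{algorithm}
\begin{algorithmic}[1]
\State $z\gets0$, $\lambda\gets0$
\For{$\lceil100\Lambda^2\rceil$ iterations}
\State Run $\mathrm{Price}(x(z,\lambda),\omega/\Lambda^4)$, adding its prices to $\lambda$. As soon as $\D(z,\lambda)\le-\omega$, \textbf{return} $(z,\lambda)$.
\State Construct $\tilde M$ and $\Pi$ with fresh randomness.
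\State Minimize $F=\tilde M(\theta\Delta)+\frac{\theta\omega}{4J}\Pi(\Delta,\pi)$ over $\|(\Delta,\pi)\|_\infty\le\|z\|_\infty+B$.
\State If $\Pi(\Delta,\pi)>J$, multiply $(\Delta,\pi)$ by $J/\Pi(\Delta,\pi)$.
\State $\lambda'\gets\mathrm{Extract}(\pi)$
\State Move to $(z+\theta\Delta/2,\ \lambda+\lambda'/(2\Lambda))$ if this decreases $\D$ by at least $\theta\omega/10$.
\EndFor
\end{algorithmic}
\caption{\label{alg}Method of potentials and prices.}
\end{algorithm}

The method is Algorithm~\ref{alg}. An iteration is abandoned if a procedure fails or exceeds its time bound. There are at most $10/\theta+1$ moves, and each multiplies $\|z\|_\infty+B$ by at most $1+\theta/2$. So $\|z\|_\infty\le e^6B$. Since $\D\le0$, we have $|x|\le B'$, and likewise $|x(z^*,\lambda^*)|\le B'$. In particular, the convex functions $\tilde M$ and $\Pi$ vanish at zero.

Line~5 is done by Lemma~\ref{lem:flow}. For this we continue the exponential terms of $G$ linearly above a large moderate value. All terms of $F$ are bounded below by moderate numbers on the box, so the change does not affect the set $\{F\le0\}$ or the values of $F$ on it.

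\subsection{Convergence rate}

We fix the state after line~3. First we show that the step towards $z^*$ has a small penalty.

\begin{lemma}\label{lem:witness}
Let $\Delta^*=z^*-z$. There is a vector $\pi^*$, independent of the randomness in line~4, such that $(\Delta^*,\pi^*)$ is feasible in line~5 and $\E\,\Pi(\Delta^*,\pi^*)=O(\ln^2N)$.
\end{lemma}
\begin{proof}
Define $e^{-\pi^*_u}=\sum_pP_pe^{-\lambda^*(p)-\Delta^*_v}$, where $p$ runs over the paths from $u$ to the sinks $v$. Then $|\pi_u^*|\le\|\Delta^*\|_\infty+\|\lambda^*\|_1$, which gives feasibility. Put $u_p=\partial\pi^*(p)-\lambda^*(p)$. By the Markov property, $\sum P_pe^{u_p}=1$, where the sum is over the $i$-segments from any fixed vertex. For $i=0$ this yields $\lambda^{\pi^*}\le\lambda^*$, so the first term of $\Pi$ is at most one. The second term vanishes, since
\begin{equation}\label{mass}
\sum_sX_se^{\Delta_s^*-\pi_s^*}=\sum_px_pe^{\partial\Delta^*(p)-\lambda^*(p)}\le|x(z^*,\lambda^*)|\le B'.
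\end{equation}

Fix $i,\alpha$, and put $s_p=\sum_{e\in p}\phi_e^{-1}(\alpha w(e))$. By \eqref{young},
\[
\partial\pi^*(p)\le u_p+s_p+\sum_{e\in p}\frac{\lambda_e^*\phi_e(\lambda_e^*)}{\alpha w(e)} .
\]
Also $e^{-s_p}(u_p+s_p-3\ln N)_+\le N^{-3}e^{u_p}$. Therefore
\[
\sum_pw_p^{i,\alpha}(\partial\pi^*(p)-3\ln N)_+\le N^{-3}\sum_uW_u+C(\lambda^*)\le2 .
\]
It remains to use $\E\tilde K^{i,\alpha}\le K^{i,\alpha}$ for the $O(\ln^2N)$ pairs $i,\alpha$.
\qed
\end{proof}

The next lemma is the main step. It shows that the sparse penalty controls the drop of $\pi$ along every flow of bounded congestion. For a measure $y$ on $i$-segments with starting masses $\mu_u$, put
\[
\KL(y)=\sum_u\sum_{p\text{ from }u}y_p\ln\frac{y_p}{\mu_uP_p},\qquad\langle y,\partial\pi\rangle=\sum_py_p\,\partial\pi(p).
\]

\begin{lemma}\label{lem:transport}
Suppose that all $\tilde K^{i,\alpha}$ satisfy \eqref{sv} and $\Pi(\Delta,\pi)\le J$. Then, for every $i$ and every measure $y$ on $i$-segments with $|y|\le1$ and $C^\circ(y)\le13$,
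\[
\langle y,\partial\pi\rangle\le\Lambda(\KL(y)+1).
\]
\end{lemma}
\begin{proof}
Call a measure admissible if its loads do not exceed those of the given one. For such a measure, $C^\circ\le13$, the total load entering or leaving any vertex is at most one, and the mass is at most $n$. Put $V(y)=\KL(y)+|y|+J$.

Let $y$ now be any admissible measure on $i$-segments with $i\ge1$, and let $j=(i-\log_2\zeta^{-1})_+$. We construct an admissible measure $y'$ on $j$-segments with
\begin{equation}\label{rec}
\langle y,\partial\pi\rangle\le\langle y',\partial\pi\rangle+4\zeta^{-1}|y|\ln N,\qquad V(y')=O(V(y)\ln^2N).
\end{equation}

Cut each path of $y$ into $j$-segments, of which there are at most $1/\zeta$. Let $\mu$ and $\nu$ be the starting and ending masses of these segments, so that $\|\mu-\nu\|_1\le2|y|$. Let $\hat y$ be the Markov measure on $j$-segments with the same $\mu$, $\nu$ and loads. Then $|\hat y|\le|y|/\zeta$ and $\langle\hat y,\partial\pi\rangle=\langle y,\partial\pi\rangle$. The chain rule and convexity of relative entropy give $\KL(\hat y)\le\KL(y)$.

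Call a segment \emph{steep} if $\partial\pi(p)>4\ln N$, and let $y'$ be the restriction of $\hat y$ to steep segments. The first inequality in \eqref{rec} follows. We bound $|y'|$ in three steps, with $w,W,W'$ taken for the order $j$.

\emph{Step 1: the backward divergence.} Put $h_u=\mu_u/W_u$ and $h'_v=\nu_v/W'_v$. Writing $u,v$ for the ends of $p$, we have
\[
\KL(\hat y)=\sum_p\hat y_p\ln\frac{\hat y_p}{h_uw_p},\qquad\text{and we define}\qquad\KL'(\hat y)=\sum_p\hat y_p\ln\frac{\hat y_p}{h'_vw_p}.
\]
Since $W'\le W$,
\[
\KL'(\hat y)-\KL(\hat y)\le\sum_v\Bigl(\mu_v\ln\frac{\mu_v}{W_v}-\nu_v\ln\frac{\nu_v}{W_v}\Bigr)=O(|y|\ln N+1).
\]
Indeed, $\mu_v,\nu_v\in[0,1]$, so each summand is $O((|\mu_v-\nu_v|+N^{-2})\ln N)$.

\emph{Step 2: regular segments.} We work in the network with source and sink copies. The density of a prefix is the ratio of the $\hat y$-mass to the $w$-mass of the segments having this prefix. The densities of a suffix, of an edge ($h_e$) and of a whole segment ($h_p$) are defined likewise. Call $p$ \emph{regular} if the densities of all its prefixes lie in $[h_u/2,2h_u]$, and those of all its suffixes lie in $[h'_v/2,2h'_v]$.

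Stop each segment at its first prefix that violates this condition. Relative entropy does not increase under this coarsening. Moreover, $a\ln(a/b)-a+b$ is always non-negative, and it is at least $a/6$ if $a/b\notin[1/2,2]$. The same argument applies to suffixes. So the irregular segments have mass at most $6(\KL(\hat y)+\KL'(\hat y))$.

Let $p$ be regular and $e\in p$. Both $\hat y$ and $w$ are Markov. Hence $h_ph_e$ equals the density of the prefix ending with $e$ times that of the suffix starting with $e$. Each of these is at least $h_p/4$, so $h_e\ge h_p/16$. Assign to $p$ the power of two $\alpha$ with $16\alpha\le h_p<32\alpha$. Then $\alpha\le1$, and
\[
\alpha w(e)\le y(e)\quad(e\in p),\qquad u\in S_\alpha:=\{h_u\ge8\alpha\},\qquad v\in S'_\alpha:=\{h'_v\ge8\alpha\}.
\]
The segments with $\alpha<N^{-4}$ have mass at most $32N^{-4}|w|\le1$. Those with $\sum_{e\in p}\phi_e^{-1}(y(e))>1$ have mass at most $C^\circ(y)\le13$. Every remaining regular segment satisfies $\hat y_p\le32e\,w_p^{j,\alpha}$.

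\emph{Step 3: the sparse matrices.} Sort the numbers $\pi_u$ and $\pi_v+4\ln N$ together and bisect the list repeatedly. This splits the steep pairs in $S_\alpha\times S'_\alpha$ into $O(N)$ rectangles, with each vertex in $O(\ln N)$ of them. Apply \eqref{sv} to the indicators of the two sides of each rectangle. The $K^{j,\alpha}$-mass of these pairs exceeds their $\tilde K^{j,\alpha}$-mass by at most
\[
O(\zeta\ln N)\,\alpha\bigl(W(S_\alpha)+W'(S'_\alpha)\bigr)+\eta .
\]
Now sum over $\alpha$. The $\tilde K^{j,\alpha}$-masses of steep pairs add up to at most $\Pi\le J$. By the definition of $S_\alpha$ and $S_\alpha'$, we have $\sum_\alpha\alpha(W(S_\alpha)+W'(S'_\alpha))\le|\hat y|\le|y|/\zeta$. Together with Steps~1 and~2, this gives $|y'|=O(V(y)\ln N)$.

The steep segments contribute at most $\KL(\hat y)+|y'|$ to the sum defining $\KL(\hat y)$, again because $a\ln(a/b)-a+b\ge0$. Changing the starting masses adds at most $|y'|\ln(|\hat y|/|y'|)\le|y'|\ln n+1$, by the log-sum inequality. This bounds $\KL(y')$ and proves \eqref{rec}.

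For an admissible measure on $0$-segments, use $\partial\pi(e)\le-\ln P_e+\lambda_e^\pi$ and \eqref{young}:
\[
\langle y,\partial\pi\rangle\le\KL(y)+O(|y|\ln N)+13+J .
\]
Order zero is reached after $O(\sqrt{\ln N})$ applications of \eqref{rec}. The total factor in front of $\KL(y)+1$ is $\zeta^{-1}(\ln N)^{O(\sqrt{\ln N})}\le\Lambda$.
\qed
\end{proof}

\begin{lemma}\label{lem:extract}
Under the assumptions of Lemma~\ref{lem:transport}, $\mathrm{Extract}(\pi)$ does not fail. It uses $\tO(N)$ operations, and its output satisfies
\[
C(\lambda')=\tO(1),\qquad\sum_px_p\exp\bigl(\partial\Delta(p)/\Lambda-\lambda'(p)\bigr)\le2N^2B' .
\]
\end{lemma}
\begin{proof}
Consider one call of Price. Let $a>N^2$ be the mass before it. Let $y$ be the measure \eqref{tilt} after it, with starting masses $\mu_u$. By Lemma~\ref{lem:price}, the added prices cost at most $13$, and $\bar y=y/a$ satisfies $|\bar y|\le1$ and $C^\circ(\bar y)\le13$. By \eqref{tilt} and Lemma~\ref{lem:transport},
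\[
\KL(\bar y)+\frac1a\sum_u\mu_u\ln\mu_u\le\frac{\langle\bar y,\partial\pi\rangle}{\Lambda}\le\KL(\bar y)+1 .
\]
Jensen's inequality gives $|y|\ln(|y|/n)\le a$, and hence $|y|\le a/2$.

For $i=0$, every edge has $y$-mass at most one. An $(i+1)$-segment consists of one or two $i$-segments, so each order starts with mass at most $2N^4$. Thus there are $O(\ln^2N)$ calls, and \eqref{sum} gives $C(\lambda')=\tO(1)$. After the last order, the sum in the statement is at most
\[
N^2\max_sX_se^{(\Delta_s-\pi_s)/\Lambda}\le N^2\max_sX_s(B'/X_s)^{1/\Lambda}e^{J/\Lambda}\le2N^2B' .
\]
\qed
\end{proof}

\begin{lemma}\label{lem:model}
If $\tilde K$ satisfies \eqref{sv}, then for every $\Delta$
\[
M(\Delta/2)\le\tfrac12\tilde M(\Delta)+O(T(\Delta))+\eta,\qquad
\tilde M(\Delta/2)\le\tfrac12M(\Delta)+O(\tilde T(\Delta))+\eta .
\]
\end{lemma}
\begin{proof}
Put $S(\Delta)=\sum K_{uv}\min\{(\Delta_u-\Delta_v)^2,1\}$. Let $\chi_0(s)$ be $e^s$ times a fixed smooth cutoff, equal to one for $s\le1$ and to zero for $s\ge2$. Then $\chi_0$ is a Schwartz function, and $0\le\chi(s)-\chi_0(s)=O((s-1)_+)$.

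Write $\chi_0(\Delta_u-\Delta_v)=\int e^{\mathrm{i}\xi\Delta_u}e^{-\mathrm{i}\xi\Delta_v}\hat\chi_0(\xi)\,d\xi$. Apply \eqref{sv} to the functions $\cos\xi\Delta$ and $\sin\xi\Delta$, on which $Q_K\le(4+\xi^2)S(\Delta)$. Integration gives
\[
\Bigl|\sum(K-\tilde K)_{uv}\chi_0(\Delta_u-\Delta_v)\Bigr|\le O(\zeta)S(\Delta)+\eta .
\]
By \eqref{sv} with $a=b=1$, the total masses of $K$ and $\tilde K$ differ negligibly. Hence, at every point,
\[
M\le\tilde M+O(\zeta S+T)+\eta,\qquad\tilde M\le M+O(\zeta S+\tilde T)+\eta .
\]

The difference $\frac12(1+\chi(s))-\chi(s/2)$ equals $\frac12(e^{s/2}-1)^2$ for $s\le2$ and does not decrease for $s\ge0$. Since $G$ is convex, $M(\Delta/2)\le\frac12M(\Delta)-cS(\Delta)$ with an absolute constant $c>0$. Combine this with the first comparison at $\Delta$, or with the second at $\Delta/2$. In both cases $cS(\Delta)$ absorbs the term $O(\zeta S)$.
\qed
\end{proof}

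We can now state the convergence result.

\begin{theorem}\label{th:inner}
Under \eqref{promise}, Algorithm~\ref{alg} uses $N^{1+o(1)}$ operations. With probability at least $1/2$, it returns a point with $\D(z,\lambda)\le-\omega$ and $C(\lambda)\le\Lambda^9$.
\end{theorem}
\begin{proof}
The time bound follows from Lemmas~\ref{lem:price}--\ref{lem:sparse} and~\ref{lem:extract}. Before its last step, line~3 has decreased the mass by less than $\omega$, so its prices cost $O(\Lambda^4)$. The prices of line~7 cost $\tO(1)$. There are $O(\Lambda^2)$ increments, and \eqref{sum} gives $C(\lambda)=O(\Lambda^8)$.

By Chernoff's bound, it suffices to show that an iteration which passes line~3 makes a move with conditional probability at least $1/2$. In such an iteration $\D(z,\lambda)>-\omega$, and $x(e)\le\omega\Lambda^{-4}\phi_e(\lambda^1_e)$ for prices $\lambda^1$ with $C(\lambda^1)\le13\Lambda^4$. By \eqref{young} with $a=\Lambda^2$, any prices $\lambda''$ with $C(\lambda'')=\tO(1)$ satisfy
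\begin{equation}\label{orth}
\sum_px_p\lambda''(p)\le\omega\Lambda^{-2}\bigl(13+C(\lambda'')\bigr)=o(\omega/\Lambda).
\end{equation}

We have $\D(z^*,\lambda+\lambda^*)\le-2\omega$. By convexity, the step $2\theta(\Delta^*,\lambda^*)$ decreases $\D$ by at least $2\theta\omega$. The function $\chi$ is Lipschitz and $\chi\le\exp$, so \eqref{orth} gives $M(2\theta\Delta^*)\le-(2-o(1))\theta\omega$. By \eqref{mass}, \eqref{orth} and the inequality $s_+\le e^s$,
\[
\E\,\tilde T(2\theta\Delta^*)\le T(2\theta\Delta^*)\le2\theta\Bigl(\sum_px_p\lambda^*(p)+B'e^{-1/(2\theta)}\Bigr)=o(\theta\omega).
\]
Use Lemmas~\ref{lem:witness} and~\ref{lem:model} and Markov's inequality. With probability $1-o(1)$, all randomized procedures succeed, $\tilde M(\theta\Delta^*)\le-3\theta\omega/4$, and $\Pi(\Delta^*,\pi^*)\le J$.

On this event $\min F\le-\theta\omega/2$, and line~5 finds a point with $F\le-\theta\omega/4$. At this point $\tilde M(\theta\Delta)\le-\frac{\theta\omega}4\max\{1,\Pi/J\}$. By convexity, after line~6,
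\[
\tilde M(\theta\Delta)\le-\theta\omega/4,\qquad\Pi(\Delta,\pi)\le J .
\]
Put $u_p=\partial\Delta(p)/\Lambda-\lambda'(p)$. By Lemma~\ref{lem:extract} and \eqref{orth},
\[
T(\theta\Delta)\le\Lambda^{-1}\sum_px_p\bigl(\lambda'(p)+(u_p-\Lambda)_+\bigr)=o(\theta\omega).
\]
So Lemma~\ref{lem:model} gives $M(\theta\Delta/2)\le-(1/8-o(1))\theta\omega$.

The move in line~8 multiplies $x_p$ by $e^{u_p/(2\Lambda)}$. If $u_p\le2\Lambda$, this factor is at most $\chi(\theta\,\partial\Delta(p)/2)$. Otherwise it is at most $e^{1-2\Lambda}e^{u_p}$, and by Lemma~\ref{lem:extract} these paths contribute negligibly. Hence $\D$ changes by at most $M(\theta\Delta/2)+\eta\le-\theta\omega/10$, and the move is made.
\qed
\end{proof}

\section{Application to the Equilibrium Problem}

In this section, we use Algorithm~\ref{alg} as one step of a descent method for $\Phi$. As in iterative refinement \cite{AKPS}, a crude solution of a residual problem is damped until it gives a true decrease.

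We first turn the hierarchy into one network. By the star condition, each subnetwork below the first level serves edges of a single subnetwork of the previous level. Reversing all edges of a first-level subnetwork and of its descendants does not change \eqref{primal}. So we may assume that each first-level subnetwork has a common destination, and we merge these destinations into one sink $o_*$. By adding edges of zero cost, we may also assume that the first-level origins $o$ have no incoming edges. Their demands are denoted by $d_o$.

Consider a lower subnetwork, and denote its copies of vertices by primes. If it has a common destination $v'$, replace each composite edge $(u,v)$ that it serves by $(u,u')$, and add one edge $(v',v)$. If it has a common origin $u'$, replace $(u,v)$ by $(v',v)$, and add $(u,u')$. We get an acyclic network $\Gamma$ with $O(N)$ edges. The feasible edge flows of the game correspond exactly to the flows in $\Gamma$ which carry the demands to $o_*$.

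We rescale so that $\min_k\gamma_k=1$. Every edge of $\Gamma$ without a congestion term gets $r_e=1$ and a negligible $\kappa_e>0$. This perturbation is removed at the end. The values $\Phi(t)$ and $f(t)>0$ are found in $O(N)$ operations, by one pass up and one pass down the hierarchy.

Fix $t$, and let $P_e$ be the transition probabilities of the flow $f(t)$ in $\Gamma$. Define
\[
L(\Delta)=\sum_od_o\ln\sum_{p:\,o\to o_*}P_pe^{-\Delta(p)} .
\]
This function is convex and non-increasing, and $L(0)=0$.

\begin{lemma}\label{lem:flat}
For all $\Delta$, we have $\varrho L(\Delta/\varrho)\le\psi(t+\Delta)-\psi(t)\le L(\Delta)$.
\end{lemma}
\begin{proof}
Let $\mathcal H_k(f)$ be the least value of $\sum x_p\ln(x_p/d_w)$ on level $k$ for given edge flows. This function is convex. In a subnetwork with a common origin or destination, the least value is attained by the Markov path flows and equals $\sum_ef_e\ln f_e-\sum_uF_u\ln F_u$ \cite{Akamatsu}. Here $F_u$ is the throughput of $u$, and the common vertex is omitted. In a lower subnetwork, the edge added at the common vertex carries exactly its throughput. Hence $\sum_k\mathcal H_k$ is given by the same formula on $\Gamma$, with only $o_*$ omitted.

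Let $V_k(f')\ge0$ be the Bregman divergence of $\mathcal H_k$ at $f(t)$. Then $\sum_kV_k(f')=\sum_{e=(u,v)}f'_e\ln(f'_e/(F'_uP_e))$, and the Gibbs variational formula gives
\[
L(\Delta)=\max_{f'}\Bigl\{-\langle\Delta,f'\rangle-\sum_kV_k(f')\Bigr\}.
\]
By the optimality of $f(t)$, the difference $\psi(t+\Delta)-\psi(t)$ is the same maximum with $\gamma_kV_k$ in place of $V_k$. It remains to use $1\le\gamma_k\le\varrho$.
\qed
\end{proof}

Put $g_e(s)=(\sigma_e^*)'(s)=(s/\kappa_e)^{1/r_e}$, and abbreviate $g_e=g_e(t_e)$. Let $t^*>0$ minimize $\Phi$, and put $\bar t_e=\max\{t_e,t_e^*\}$. The function $\psi$ is convex, and $g_e'(s)=g_e(s)/(r_es)$ is non-increasing. Therefore
\begin{equation}\label{strong}
\Phi(t)-\Phi(t^*)\ge\sum_e\frac{g_e(\bar t_e)}{2r\bar t_e}(t_e-t_e^*)^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $H=\Lambda^{10r}$. Suppose that $\delta\le\Phi(t)-\Phi(t^*)\le2\delta$, where $\delta$ is known and the numbers $\delta^{\pm1}$, $t_e^{\pm1}$ are positive and moderate. One run of Algorithm~\ref{alg} gives, with probability at least $1/2$, a point $t^+>0$ with $\Phi(t^+)\le\Phi(t)-\delta/(8\varrho H^3)$.
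\end{lemma}
\begin{proof}
The idea is to represent small relative changes of the delays by potentials, and large increases by prices.

\emph{The auxiliary problem.} Put $b_e=\max\{t_e,2\}$ and $q_e=t_e/b_e$. For each edge $e=(u,v)$ create a sink $e^-$ and a source $e^+$. Replace $e$ by three edges
\[
(u,v),\quad(u,e^-),\quad(e^+,v)\qquad\text{with weights}\qquad(1-q_e)P_e,\quad q_eP_e,\quad q_eg_e ,
\]
omitting the first one if $q_e=1$. Multiply the weights of the edges leaving an origin $o$ by $d_o$. This defines $x^0$. Let
\[
G(z)=\sum_eq_eg_e\Bigl((b_e-1)\exp\frac{z_{e^-}-z_{e^+}}{b_e-1}-b_e\Bigr)-\sum_od_o(z_o-z_{o_*}+1).
\]
Then $\D(0,0)=0$. The function $\D$ is invariant under a common shift of the potentials, so we may take $z_{o_*}=0$.

Suppose first that the edges $(u,v)$ and $(u,e^-)$ have the same price $\lambda_e$, and $(e^+,v)$ has price zero. Define $Z$ and $\xi$ in reverse topological order by $Z_{o_*}=1$ and
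\[
e^{-z_{e^-}}=e^{-b_e\xi_e}Z_v,\qquad Z_u=\sum_{e=(u,v)}P_e\,e^{-\lambda_e-\ell_e(\xi_e)}Z_v,
\]
where $\ell_e(\xi)=-\ln(1-q_e+q_ee^{-b_e\xi})$. Every vector $\xi$ arises in this way. The paths from $o$ have total mass $d_oe^{z_o}Z_o$, and those from $e^+$ have total mass $q_eg_ee^{z_{e^+}}Z_v$. The minimum of $\D$ over the potentials of the sources is attained at $z_o=-\ln Z_o$ and $z_{e^+}=\xi_e-\ln Z_v$. It equals
\begin{equation}\label{reduced}
L(\ell(\xi)+\lambda)+\sum_et_eg_e(e^{\xi_e}-1).
\end{equation}

For arbitrary prices, a price on $(e^+,v)$ can be moved to $(u,e^-)$ by lowering both $z_{e^+}$ and $z_{e^-}$ by its value. Raising prices does not increase $\D$. So any point gives, in $O(N)$ operations, a pair $(\xi,\lambda)$ at which \eqref{reduced} is at most $\D$, where $\lambda_e$ is the sum of the three prices.

Finally, put $\beta=1/(\varrho H^2)$ and $\omega=\beta\delta/4$, and give all three edges the function
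\[
\phi_e(s)=\frac{\Lambda^{10}g_e+g_e(s)}{32r\beta\delta}.
\]

\emph{Verification of \eqref{promise}.} Let $\Delta=t^*-t$. Call $e$ large if $\Delta_e>Ht_e$, and small otherwise. By \eqref{strong},
\[
\sum_{e\text{ small}}g_e\Delta_e^2/t_e=O(H\delta),\qquad\sum_{e\text{ large}}\Delta_e\,g_e(t_e^*)\le8r\delta .
\]
On large edges take $\xi_e=0$ and $\lambda^*_e=\beta\Delta_e$. There both $\Lambda^{10}g_e$ and $g_e(\lambda_e^*)$ are at most $g_e(t_e^*)$. Counting both priced copies, we get $C(\lambda^*)\le1$.

On small edges take $\lambda_e^*=0$ and solve $\ell_e(\xi_e)=\beta\Delta_e$. With $a_e=\beta\Delta_e/t_e$ we have $|a_e|\le1/H$ and $\xi_e=a_e+O(a_e^2)$. Indeed, $\xi_e=a_e$ if $t_e\ge2$, and otherwise $e^{-2\xi_e}=1+2(e^{-t_ea_e}-1)/t_e$.

By Lemma~\ref{lem:flat} and convexity,
\[
L(\beta\Delta)+\beta\langle g,\Delta\rangle\le\beta\bigl(\varrho L(\Delta/\varrho)+\langle g,\Delta\rangle\bigr)\le\beta\bigl(\Phi(t^*)-\Phi(t)\bigr)\le-\beta\delta .
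\]
So \eqref{reduced} is at most $-\beta\delta+O(\beta^2H\delta)\le-2\omega$. We have $t_e^*\le\kappa_e(\sum_od_o)^{r_e}$ and $|\ln Z_u|\le\|\Delta\|_1$. This gives an explicit moderate bound $B$.

\emph{The step.} By Theorem~\ref{th:inner} and \eqref{sum}, with probability at least $1/2$ we obtain $(\xi,\lambda)$ at which \eqref{reduced} is at most $-\omega$ and
\[
\langle g,\lambda\rangle=O(\omega/\Lambda),\qquad\sum_e\lambda_eg_e(\lambda_e)=O(\Lambda^9\omega).
\]
Put $\bar\xi_e=\max\{\xi_e,-2\}$, $s_e=t_e\bar\xi_e+\lambda_e$ and $t^+=t+s/H>0$. Jensen's inequality gives $\ell_e(\xi_e)\le t_e\xi_e\le t_e\bar\xi_e$. Also $e^{\xi_e}-1\ge\bar\xi_e+\bar\xi_e^2/4$. Hence
\begin{equation}\label{lin}
L(s)+\langle g,s\rangle\le-\omega-\tfrac14\sum_et_eg_e\bar\xi_e^2+O(\omega/\Lambda).
\end{equation}

For $u\ge-t_e$ we have $|g_e(t_e+u)-g_e|\le\min\{g_e|u|/t_e,\ g_e(|u|)\}$. Apply this with $u=s_e/H$, so that $|u|\le2\max\{t_e|\bar\xi_e|,\lambda_e\}/H$. We get
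\[
\sigma_e^*(t_e^+)-\sigma_e^*(t_e)-\frac{g_es_e}H\le\frac{4t_eg_e\bar\xi_e^2}{H^2}+\frac{4\lambda_eg_e(\lambda_e)}{H\Lambda^{10}} .
\]
By Lemma~\ref{lem:flat}, $\psi(t^+)-\psi(t)\le L(s)/H$. Adding these bounds and using \eqref{lin}, we find $\Phi(t^+)-\Phi(t)\le-\omega/(2H)=-\delta/(8\varrho H^3)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Choose a negligible target gap $\delta_0$, and then a much smaller negligible floor $t_0>0$. Start from $t_e=t_0$. The initial gap is moderate.

In each round, apply Lemma~\ref{lem:step} with each of the $\tO(1)$ powers of two $\delta$ between $\delta_0/2$ and the bound on the initial gap. In every output, raise to $t_0$ the coordinates that are smaller. This increases $\Phi$ by at most $\sum_e\sigma_e^*(t_0)$, which we make smaller than $\delta_0/(32\varrho H^3)$. Keep the best of these points and the old one.

The gap never increases, so by \eqref{strong} all iterates are moderate. While the gap exceeds $\delta_0$, a round multiplies it by at most $1-1/(32\varrho H^3)$ with probability at least $1/2$. After $\tO(\varrho H^3)$ rounds, the gap is at most $\delta_0$ with probability at least $1-1/N$. The total number of operations is $\varrho N^{1+o(1)}$.

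By \eqref{strong}, $\|t-t^*\|_\infty$ is now negligible. On the perturbed edges $t_e^*$ is negligible too, and we set $t_e=0$ there. By Lemma~\ref{lem:flat}, $\nabla^2\psi(t)\preceq\nabla^2L(0)\preceq O(N\sum_od_o)I$. So the loading has a moderate Lipschitz constant, independent of the perturbation. Since $t_e^*=\kappa_ef_e(t^*)^{r_e}$, all residuals $t_e-\kappa_ef_e(t)^{r_e}$ of the original game are negligible. With $f=f(t)$, its duality gap is
\[
\sum_{e:\,\kappa_e>0}\bigl(\sigma_e(f_e)+\sigma_e^*(t_e)-t_ef_e\bigr)\le\sum_{e:\,\kappa_e>0}|f_e-g_e(t_e)|\,|\kappa_ef_e^{r_e}-t_e| ,
\]
which is negligible as well.
\qed
\end{proof}

It remains to discuss the assumptions. Two-commodity flow with capacities is known to be as hard as linear programming \cite{DKZ}. A second level gives a direct reduction of the same kind with affine costs. It works even for star-shaped games, if the noise levels are far apart.

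\begin{theorem}\label{th:hard}
Let $A$ be a $\{0,\pm1\}$ matrix with $N$ non-zero entries and no zero row or column. Let $b$ be an integer vector with $\|b\|_\infty\le N$, and let $0<\varepsilon<1$. Minimizing $\frac12\|A\xi-b\|_2^2$ over $0\le\xi\le1$ with accuracy $\varepsilon$ reduces in $O(N)$ operations to finding the edge flows of an $\varepsilon/2$-minimizer of $\Psi$. The game is acyclic and has two levels, $O(N)$ edges and affine costs. Its non-zero data and their reciprocals are polynomial in $N/\varepsilon$. One may require either that it is star-shaped or that $\varrho=1$.
\end{theorem}
\begin{proof}
Let $R_j^\pm$ be the set of rows with entry $\pm1$ in column $j$, and put $\beta_i=b_i+|\{j:A_{ij}=-1\}|$. Each row $i$ gets an edge of level two with cost $2N-\beta_i+f_i$. Each column $j$ gets an origin of level one with two routes, $j^+$ and $j^-$, to a common destination. Let $\xi_j$ be the share of the route $j^+$.

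For $\varrho=1$, take unit demands. The route $j^\pm$ contains one composite edge for each $i\in R_j^\pm$, and these are separated by edges of zero cost. The only path serving such a composite edge consists of the edge of row $i$ and two edges of zero cost. The route also contains an edge of constant cost $2N(N-|R_j^\pm|)$. Then $f_i-\beta_i=(A\xi-b)_i$, and
\[
\Psi=\mathrm{const}+\tfrac12\|A\xi-b\|_2^2+O(\gamma_1N).
\]
Take $\gamma_1=\gamma_2$ polynomially small.

For a star-shaped game, take demands $d=N+1$. The route $j^\pm$ is an edge of zero cost followed by one composite edge. On level two, all row edges end at the destination. The origin of the composite edge is joined to the tail of each row edge $i\in R_j^\pm$ at cost $\gamma_2\ln d$. It is also joined directly to the destination at cost $2N+\gamma_2\ln(d/(d-|R_j^\pm|))$. Then
\[
\Psi=\mathrm{const}+\tfrac12\sum_i(f_i-\beta_i)^2+\gamma_2V+O(\gamma_1N^2).
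\]
Here $V$ is the relative entropy of the second-level flows with respect to the splitting which sends the share $1/d$ to each $i\in R_j^\pm$. For that splitting, $V=0$ and $f_i-\beta_i=(A\xi-b)_i$. By Pinsker's inequality, any other splitting changes the quadratic term by at most $N^{O(1)}\sqrt V\le\gamma_2V+N^{O(1)}/\gamma_2$. Take $\gamma_1=1/\gamma_2$ polynomially small.
\qed
\end{proof}

We know of no almost-linear method of high accuracy for such least squares problems, even without the box. Theorem~\ref{th:hard} says nothing about networks with cycles or with hard capacities. Our proof does not cover these cases, and we leave them open.

\end{document}
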